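\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}

\title[t-SNE and Minimal Spanning Trees]{t-SNE, Minimal Spanning Trees and a Cluster Threshold for Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the nearly optimal planar t-SNE embeddings of a sparse weighted random graph with two clusters. The affinities are an exponential kernel of independent exponential edge lengths, the effective number of neighbors is fixed, and a fraction $\eps$ of the affinity runs between the clusters. First, the embedding singles out the minimal spanning tree: almost all tree edges are microscopic, and almost all other affinity is stretched to macroscopic length. Secondly, there is a mean field limit with a phase transition at $\eps\asymp(\log n)^{-1/4}$. Below it, the clusters converge to two non-overlapping disks with an explicit Bessel density. Above it, they converge to the \emph{same} disk, even if $\eps\to0$. The exponent comes from critical percolation. We also prove complete mixing for the usual nearest-neighbor affinities at fixed perplexity, for two spherical clusters in dimension $d\gg\log n$ and any fixed $\eps>0$. All results concern the t-SNE energy, not the output of gradient descent.
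\end{abstract}
\maketitle

\section{Introduction}
t-SNE \cite{tsne} is a standard way of drawing high-dimensional data in the plane. It turns the data into affinities $p_e\ge0$ on the pairs $e=\{i,j\}$, with $\sum_e p_e=1$, and looks for points $\mathcal Y=(y_1,\dots,y_n)$ in $\R^2$ with small energy
$$E(\mathcal Y)=\sum_e p_e\log\frac{p_e}{q_e},\qquad q_{ij}=\frac1Z\,\frac{1}{1+|y_i-y_j|^2},\qquad Z=\sum_{i<j}\frac1{1+|y_i-y_j|^2}.$$
In practice the affinities are sparse: the number of neighbors does not grow with $n$. The pictures are mostly used to look for clusters. It is therefore natural to ask when an embedding of nearly minimal energy shows the clusters that are there, and what it looks like. We answer both questions for a random graph model.\\

\textbf{Existing results.} Linderman \& Steinerberger \cite{ls}, Arora, Hu \& Kothari \cite{ahk} and Cai \& Ma \cite{cm} show that the early exaggeration phase of the algorithm finds well-separated clusters. Less is known about the energy. Auffinger \& Fletcher \cite{af} obtain a limit when the perplexity is proportional to $n$. Murray \& Pickarski \cite{mp} show that sparser affinities force a rescaling. Calder, Huang, Murray \& Pickarski \cite{chmp} compute the rescaled energy of smooth embeddings and find that the repulsion becomes the $L^2$ norm of the density, as it will here. Their limit has no minimizer when the data dimension exceeds the output dimension, because microstructure forms. Bergam, Snoeck \& Verma \cite{bsv} show that t-SNE can exaggerate clusters. Li \& Mossel \cite{lm} show that minimizers collapse when the affinities are nearly uniform, and they raise the possibility that the global minimum is a worse picture than the one the algorithm finds.

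Our starting point is the paper of Zhang \& Steinerberger \cite{zs}, who propose taking the affinities from a random graph. They derive a heuristic mean field model for one dense cluster. They ask what happens for sparse graphs and for several clusters, where their experiments suggest disks.\\

\textbf{Outline of the paper.} There are three results, all stated in \S2.
\begin{enumerate}
\item \textbf{Spanning Trees.} For a sparse random graph with independent random weights, the microstructure of a nearly optimal embedding is the minimal spanning tree. This is proved in \S3.
\item \textbf{Mean Field Limits.} In the same model, the rest of the graph acts as a mean field. We find the limit shape and the threshold $(\log n)^{-1/4}$ at which two clusters become invisible. This is the main result, proved in \S4.
\item \textbf{Fixed Perplexity.} The same mechanism superimposes high-dimensional spherical clusters under the affinities used in practice. This is proved in \S5.
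\end{enumerate}

\section{Mean Field Limit for Sparse t-SNE}
\subsection{Motivation.} In a dense random graph, the number of edges between two large sets is determined by their sizes. In a sparse graph this fails, and an embedding can exploit individual edges. Shrinking an edge from the width of the picture to the spacing between points saves about $p_e\log n$. Separating two clusters saves only a constant.

\begin{quote}
\textbf{Main Idea.} Small subgraphs of a sparse random graph are almost forests, so the best an embedding can do is to make the heaviest spanning tree short. This uses up almost all of its freedom. The remaining edges then act as a mean field, and clusters can be seen only if the tree can be split between them cheaply.
\end{quote}

\subsection{Random Graphs and their Spanning Trees.} Fix $k>0$ and let $\eps=\eps_n\in(0,1/2]$. Give the vertices independent uniform labels $\sigma_i\in\{\pm1\}$. Put $\eps_{ij}=1-\eps$ if $\sigma_i=\sigma_j$ and $\eps_{ij}=\eps$ otherwise. Given the labels, let the lengths $\ell_{ij}$ be independent and exponential with rate $2\eps_{ij}/n$, and set
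$$w_e=e^{-\ell_e/k},\qquad W=\sum_e w_e,\qquad p_e=w_e/W.$$
The graph $G_t=\{e:\ell_e\le t\}$ is a stochastic block model with mean degree about $t$. Thus $k$ is the effective number of neighbors, and $\eps$ is the fraction of the affinity between the clusters. The case $\eps=1/2$ is a weighted Erd\H os--R\'enyi graph.

Let $T$ be the minimal spanning tree for the lengths. Let $\psi_0(t)$ be the survival probability of a Poisson$(t)$ branching process, and put
$$d\nu(t)=k^{-1}e^{-t/k}\,dt,\qquad \beta=\int_0^\infty\psi_0(t)^2\,d\nu(t)\in(0,1).$$
We do not assume that $\inf E$ is attained. A sequence of embeddings is \emph{nearly optimal} if $E(\mathcal Y)\le\inf E+o(1)$. We measure an embedding in its own unit
$$R=n\sqrt{(\log n)/Z}.$$
All limits are in probability as $n\to\infty$.

\begin{thm}\label{t:tree}
In this model, $\sum_{e\in T}p_e\to1-\beta$ and $\inf E=(\beta+o(1))\log n$. Nearly optimal embeddings satisfy $R\ge n^{1/2-o(1)}$ and the following.
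\begin{enumerate}
\item All but $o(n)$ edges of $T$ are drawn with length at most $n^{-1/2+o(1)}R$.
\item If $A_n\to\infty$, the pairs outside $T$ whose drawn length is not in $[R/A_n,A_nR]$ have total affinity $o(1)$.
\end{enumerate}
\end{thm}

\subsection{Emerging Functionals.} For $m=1,2$ and probability densities in $L^2(\R^2)$ with finite logarithmic moment, let
$$I(\rho,\rho')=\iint\log|x-y|^2\rho(x)\rho'(y)\,dx\,dy,\qquad J_m(\rho)=\frac{\pi}{2m}\int\rho^2+\beta I(\rho,\rho).$$
Up to scaling, $J_m$ is the Keller--Segel energy with quadratic diffusion. Carrillo, Castorina \& Volzone \cite{ccv} proved that its minimizer is unique up to translation, and that it is continuous, radially decreasing and compactly supported. The Euler--Lagrange equation is
$$\frac\pi m\rho=\big(\mathrm{const}-2\beta\log|\cdot|^2*\rho\big)_+.$$
It forces compact support, and truncation approximates the energy of any density, so the choice of moment condition does not matter. Applying the Laplacian gives $\Delta\rho+8m\beta\rho=0$ on the support. The minimizer is therefore
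$$\rho_m(x)=\mathrm{const}\cdot\mathcal J_0\big(\sqrt{8m\beta}\,|x|\big)\,1_{|x|\le r_m},\qquad r_m=j_0/\sqrt{8m\beta},$$
where $j_0$ is the first positive zero of the Bessel function $\mathcal J_0$.

\begin{thm}\label{t:main}
In the model of \S2.2, let $\mathcal Y$ be nearly optimal and let $\mu_\pm$ be the empirical probability measure of $\{y_i/R:\sigma_i=\pm1\}$.
\begin{enumerate}
\item If $\eps(\log n)^{1/4}\to\infty$, then after one common translation both $\mu_+$ and $\mu_-$ converge weakly to $\rho_1$.
\item If $\eps(\log n)^{1/4}\to0$, then there are random centers $c_\pm$ with $|c_+-c_-|\ge2r_2-o(1)$ such that $\mu_\pm$, translated by $-c_\pm$, converges weakly to $\rho_2$.
\end{enumerate}
\end{thm}

For example, when $\eps=(\log n)^{-1/5}$, a typical point has almost all of its affinity inside its own cluster. Yet every region of the limiting picture contains both clusters in equal proportion.

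Here is the reason for the exponent. The tree $T$ has cubic volume growth \cite{ab,as,nt}: it splits into blobs of size $\eta^{-3}$ and depth $\eta^{-1}$. Rerouting the tree inside one blob costs weight of order $\eta$, so doing this in a positive fraction of the blobs costs energy $\eta^4\log n$. The blobs are therefore rigid if $\eta\gg(\log n)^{-1/4}$. A blob contains both labels equally if $\eps\gg\eta$.

\subsection{High-dimensional Data.} Fix $\eps\in(0,1/2)$ and let $d/\log n\to\infty$. Take independent uniform points $u_i\in\mathbb S^{d-1}$ and independent uniform labels $\sigma_i$, and put
$$x_i=(u_i,\alpha\sigma_i)\in\R^{d+1},\qquad\alpha^2=\frac{\log((1-\eps)/\eps)}{\sqrt{8d\log n}}.$$
The clusters lie on parallel hyperplanes. Their distance $2\alpha$ is of larger order than the standard deviation $d^{-1/2}$ of a cluster. We use the affinities of Barnes--Hut t-SNE \cite{bh}. Fix $K\ge3$ and a perplexity in $(1,K)$. Let $p_{j|i}\propto\exp(-|x_i-x_j|^2/2s_i^2)$ on the $K$ nearest neighbors of $x_i$, where $s_i$ makes the entropy equal to the logarithm of the perplexity. Set $p_{ij}=(p_{j|i}+p_{i|j})/n$.

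\begin{thm}\label{t:data}
For these data, the affinity between the clusters tends to $\eps$. Suppose that $E(\mathcal Y)\le\inf E+o(\log n)$, and fix $c\in(0,1)$. Then
$$\frac1n\sum_i\sigma_if(y_i/r)\to0,$$
uniformly over $1$-Lipschitz $f:\R^2\to[-1,1]$ and over all $r>0$ such that at least $n^{1+c}$ pairs satisfy $|y_i-y_j|\le r$.
\end{thm}

So the clusters are mixed at all these scales even if $99\%$ of the affinity stays inside them. Our error terms decay only logarithmically, and we make no claim about sample sizes met in practice.

\subsection{Open Problems.}
\begin{enumerate}
\item \textbf{The critical window.} What is the limit when $\eps(\log n)^{1/4}$ converges to a positive constant?
\item \textbf{Universality.} Is $(\log n)^{-1/4}$ also the threshold for the data of \S2.4?
\item \textbf{Equal weights.} For an unweighted sparse graph the heaviest spanning tree is far from unique, and our mean field argument does not apply. What replaces it?
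\end{enumerate}

\section{The Spanning Tree: Proof of Theorem \ref{t:tree}}
\S3.1 rewrites the energy and \S3.2 proves a rough estimate. Both are deterministic: they apply to any weights $w_e\in[0,1]$ with $W\asymp n$, where $T$ is a spanning tree of maximal weight. \S3.3 collects facts about the random graph. \S3.4 and \S3.5 give lower and upper bounds that are precise enough for Theorem~\ref{t:main} as well.

We write $L=\log n$, $\Lambda=\log(nL)$, $p(H)=\sum_{e\in H}p_e$ and $\theta=p(T)$. Constants $c,C>0$ do not depend on $n$ or $\eps$. Estimates for random graphs hold with probability tending to $1$. The symbols $O_P$, $o_P$ and $\asymp_P$ denote orders in probability.

\subsection{The t-SNE functional.} A \emph{drawing} consists of $b>0$ and $z_1,\dots,z_n\in\R^2$. Put
$$\xi_{ij}=\log(b+|z_i-z_j|^2),\qquad\Phi=\sum_ep_e\xi_e+\frac1n\sum_ee^{-\xi_e}-1.$$
For the embedding $y_i=z_i/\sqrt b$,
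$$E(\mathcal Y)-\sum_ep_e\log(np_e)=\sum_ep_e\xi_e+\log\Big(\frac1n\sum_ee^{-\xi_e}\Big)\le\Phi.$$
Equality holds when $b=Z/n$. Minimizing $E$ is thus the same as minimizing $\Phi$. We always represent the embedding under study with $b=Z/n$, so that
\begin{equation}\label{e:norm}
\sum_ee^{-\xi_e}=n,\qquad\sum_ep_ee^{-\xi_e}\le C,\qquad\Phi=\sum_ep_e\xi_e,\qquad\frac{y_i}R=\frac{z_i}{\sqrt{nL}}.
\end{equation}

\subsection{Short Edges.} The \emph{gap} $g_e\ge0$ of $e\in T$ is $w_e$ minus the largest weight of another pair joining the two components of $T-e$. Such gaps also underlie the study of near-minimal spanning trees in \cite{abl}.

\begin{lemma}\label{l:forest}
Every forest $F$ satisfies $w(F)\le w(T)-\sum_{e\in T\setminus F}g_e$.
\end{lemma}
\begin{proof}
Lower the weight of each $e\in T$ by $g_e$. The weights stay nonnegative, and every pair outside $T$ is still lightest on the cycle it closes in $T$. So $T$ is still a heaviest forest. Comparing it with $F$ gives the claim.
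\end{proof}

For a graph, let $\cyc$ be the number of edges outside a maximal spanning forest. Given a partition $\mathcal C$ of the vertices into cells, call a pair \emph{inner} if it lies in one cell, and define
$$\exc(\mathcal C)=\int_0^1\cyc\{e\text{ inner}:w_e>u\}\,du.$$
By Kruskal's algorithm, any set $H$ of inner pairs contains a forest of weight at least $w(H)-\exc(\mathcal C)$. We also put
$$P(\tau)=p\{e:\xi_e\le\tau\},\qquad\Gamma(\tau)=\frac1W\sum_{e\in T,\ \xi_e>\tau}g_e,\qquad N(u)=\sum_{i,j=1}^ne^{-u|z_i-z_j|^2}.$$

\begin{lemma}\label{l:grid}
Let $0\le\tau\le\Lambda$, $s=\Lambda-\tau$ and $r^2=nLe^{-s/2}$. Suppose that $N(r^{-2})\le Cn^2e^{-s/4}$. Then there is a random partition $\mathcal C$ into cells of size at most $C'ne^{-s/8}$ that separates $i$ from $j$ with probability at most $2|z_i-z_j|/r$, and
$$P(\tau)+\Gamma(\tau)\le\theta+2e^{-s/4}+\E\exc(\mathcal C)/W.$$
\end{lemma}
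\begin{proof}
Take a uniformly shifted square grid of side $r$. The numbers $n_Q$ of points in its squares satisfy $\sum n_Q^2\le e^2N(r^{-2})$. Hence the squares with $n_Q>ne^{-s/8}$ together contain at most $C'ne^{-s/8}$ points. Merge them into one cell.

A pair with $\xi_e\le\tau$ has length at most $re^{-s/4}$, so it is inner with probability at least $1-2e^{-s/4}$. By Lemma~\ref{l:forest}, a forest of such pairs has affinity at most $\theta-\Gamma(\tau)$.
\end{proof}

A forest with degrees at most $L^3$ can be cut into \emph{blocks} of size at most $L^6$ by deleting at most $n/L^2$ edges. To do so, root its components and repeatedly detach a minimal subtree with at least $L^2$ vertices.

\begin{lemma}\label{l:rough}
Suppose that each vertex meets at most $L^3$ edges of $T$ of positive weight. Suppose also that $\exc(\mathcal C)\le n\kappa(s)$ whenever all cells have size at most $ne^{-s}$, where $\kappa\le C$. Put $\Omega=\log L+\int_0^L\kappa$. Then $\inf\Phi=(1-\theta)\Lambda+O(\Omega)$, and every embedding satisfies
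$$\tau\,\Gamma(\tau)\le E(\mathcal Y)-\inf E+C\Omega\qquad(0\le\tau\le\Lambda).$$
\end{lemma}
\begin{proof}
Cut the positive part of $T$ into blocks, take $b=L^6$, and send each block to an independent uniform point of the disk of radius $\sqrt{nL}$. Pairs within a block have $\xi_e=6\log L$. Other pairs have $\xi_e\le\Lambda+C$ and $\E e^{-\xi_e}\le C/n$. Hence $\inf\Phi\le(1-\theta)\Lambda+C\log L$.

Now take any embedding. If $P(\tau)=0$, then $P(\tau)+\Gamma(\tau)\le\theta$. Otherwise $b\le e^\tau\le r^2$, so $e^{-|z_i-z_j|^2/r^2}\le r^2e^{-\xi_{ij}}$, and \eqref{e:norm} gives $N(r^{-2})\le3nr^2$. Lemma~\ref{l:grid} then applies for $s\ge4\log L$. Using \eqref{e:norm} for the negative parts of the $\xi_e$, we get
$$\Phi\ge\int_0^\Lambda(1-P(\tau))\,d\tau-C\ge(1-\theta)\Lambda+\int_0^\Lambda\Gamma(\tau)\,d\tau-C\Omega.$$
Both claims follow, since $\Gamma$ is nonincreasing.
\end{proof}

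\subsection{The Random Graph.} We return to the model of \S2.2 and record some standard facts. First,
$$W=(k/2+o(1))n,\qquad\sum_ep_e\log(np_e)=O_P(1),\qquad\sum_i\Big(\sum_jw_{ij}\Big)^2=O_P(n).$$
Chernoff's bound gives $|G_t|\le2tn$ for all integers $t\ge1$. The graph $G_{L^2}$ connects each cluster, and $T\cup G_{L^2}$ has degrees at most $L^3$. Counting components inside each cluster gives
\begin{equation}\label{e:tail}
\E\#\{e\in T:\ell_e>t\}\le C(1+ne^{-ct}).
\end{equation}
Finally, $G_t$ converges locally to the Poisson$(t)$ branching process. As for the Erd\H os--R\'enyi graph, this gives $|T\cap G_t|/n\to\frac12\int_0^t(1-\psi_0^2)$. Integrating against $\nu$ yields $\theta\to1-\beta$.

Let $M_{ij}$ be the largest length on the path from $i$ to $j$ in $T$. By the cycle criterion for minimal spanning trees and lack of memory, we have the following.
\begin{quote}
$(*)$ Given the labels, $T$ and its lengths, the variables $\ell_{ij}-M_{ij}$ for $ij\notin T$ are independent and exponential with rates $2\eps_{ij}/n$.
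\end{quote}

\begin{lemma}\label{l:cyc}
With high probability, for all $0\le s\le L$ and $0\le\delta\le1$, every partition into cells of size at most $ne^{-s}$ that cuts at most $\delta n$ edges of $T$ satisfies
$$\exc(\mathcal C)\le Cn\Big(e^{-s/2}+\frac{\sqrt\delta}{1+s}\Big).$$
\end{lemma}
\begin{proof}
We may assume that $s$ and $\delta n$ are positive integers. Fix an integer $1\le t\le e^{s/4}$ and condition as in $(*)$. Pairs outside $T$ then lie in $G_t$ independently, with probability at most $2t/n$.

Suppose that the inner edges of $G_t$ have $\cyc\ge j$. Extend the inner edges of $T$ to a maximal forest among the inner edges of $T\cup G_t$. Its components have size at most $ne^{-s}$ and contain $j$ further edges of $G_t\setminus T$. We bound the expected number of such configurations.

There are at most $(e/\delta)^{\delta n}\le e^{2\sqrt\delta n}$ choices for the cut edges of $T$. They leave at most $2\delta n$ subtrees, of sizes $n_1,n_2,\dots$. The added forest edges can be oriented so that at most one leaves each subtree. They contribute at most
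$$\prod_i(1+2tn_i)\le\exp\Big(\sum_i\sqrt{2tn_i}\Big)\le e^{2t\sqrt\delta n}.$$
The last $j$ edges are chosen among at most $n^2e^{-s}/2$ pairs and contribute at most $(e^{1-s}tn/j)^j$. Take
$$j=\big\lceil e^{1-s/2}n+20t\sqrt\delta\,n/s\big\rceil.$$
The last factor is then at most $e^{-sj/4}$, and the product of all three is at most $e^{-\sqrt n}$. This survives a union bound over $s,t,\delta$.

Finally, $\exc(\mathcal C)=\int\cyc\{e\in G_t\text{ inner}\}\,d\nu(t)$. We use the bound just proved for $t\le\lfloor e^{s/4}\rfloor$, and $|G_t|\le2(t+1)n$ for larger $t$.
\end{proof}

\begin{lemma}\label{l:gap}
For $0<\gamma<1$, $\E\#\{e\in T:g_e\le\gamma\}\le C(1+n\gamma^c)$.
\end{lemma}
\begin{proof}
Let $\ell_e^*$ be the least $t$ such that $G_t-e$ connects the ends of $e$. Given the labels and the other lengths, $e\in T$ exactly when $\ell_e<\ell_e^*$, and $T$ is the same for all such $\ell_e$. The density of $\ell_e$ is decreasing, so for $0<u<1$
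\begin{equation}\label{e:resample}
\Pb\big(\ell_e>(1-u)\ell_e^*\mid T\big)\le u\qquad(e\in T).
\end{equation}
Tree edges with $\ell_e^*\le1/4$ lie on cycles of $G_{1/4}$, and their expected number is at most $1$. If $\ell_e^*>1/4$ and $\ell_e\le(1-u)\ell^*_e$, then
\begin{equation}\label{e:gaplow}
g_e=e^{-\ell_e/k}-e^{-\ell_e^*/k}\ge cu\,e^{-\ell_e/k}.
\end{equation}
For small $\gamma$, take $u=C\sqrt\gamma$ and apply \eqref{e:tail} with $e^{-t/k}=\sqrt\gamma$.
\end{proof}

\subsection{The Lower Bound.} From now until the end of \S4, $\mathcal Y$ is nearly optimal. By Lemma~\ref{l:cyc} with $\delta=1$, Lemma~\ref{l:rough} holds with $\Omega=O(\log L)$. Split the tree edges according to whether $g_e\le\tau^{-1/2}$. Lemmas~\ref{l:rough} and~\ref{l:gap} give a constant $c_0\in(0,1/4]$ such that, for each deterministic $\tau\in[(\log L)^5,L]$,
\begin{equation}\label{e:long}
\#\{e\in T:\xi_e>\tau\}\le n\tau^{-c_0}.
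\end{equation}
Put $S=L^{c_0/2}$. Some edge has $\xi_e\le S$, so $b\le e^S$. The microscopic attraction and repulsion are
$$\mathcal M=\sum_{e\in T}p_e\min(\xi_e,S),\qquad\zeta=\frac1n\sum_{e:\ \xi_e\le2S}e^{-\xi_e}\le1.$$
We will not need their values, because they also appear in the upper bound.

The function $uN(u)$ is nondecreasing, since the Fourier transform of $ue^{-u|x|^2}$ on $\R^2$ increases with $u$. By \eqref{e:norm},
$$2n=\int_0^\infty e^{-vb}(N(v)-n)\,dv.$$
The range $v\ge e^{-3S}$ contributes at least $2n\zeta\exp(-e^{-S})$. On the remaining range, $e^{-vb}=1-o(1)$. Monotonicity therefore gives, uniformly for $0<u\le e^{-3S}$,
\begin{equation}\label{e:rep}
uN(u)\log(e^{-3S}/u)\le2n(1-\zeta+o(1)).
\end{equation}

In Lemma~\ref{l:grid} we always have $r^2\ge\sqrt n$. So \eqref{e:rep} gives $N(r^{-2})\le Cn^2e^{-s/2}$, and the lemma now applies for every $s\in[0,\Lambda]$. By \eqref{e:long}, its partition cuts at most $2nS^{-c_0}$ tree edges on average. Lemma~\ref{l:cyc} and Jensen's inequality give
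\begin{equation}\label{e:profile}
P(\tau)+\Gamma(\tau)\le\theta+Ce^{-s/16}+\frac{CS^{-c_0/2}}{1+s},\qquad s=\Lambda-\tau.
\end{equation}
The last term has integral $o(1)$ over $[0,\Lambda]$.

Taking $\tau=L/2$ in \eqref{e:long} and \eqref{e:profile} shows that $p\{e\notin T:\xi_e\le S\}=O(L^{-c_0})=o(1/S)$. Moreover $(S-\xi)_+\le2S\,1_{\xi\le S}+e^{-S-\xi}$. With \eqref{e:norm}, this gives
$$\sum_ep_e\min(\xi_e,S)=\mathcal M+(1-\theta)S-o(1).$$
For fixed $A\ge0$, write $\xi=\min(\xi,S)+\int_S^{\Lambda-A}1_{\xi>\tau}\,d\tau+(\xi-\Lambda+A)_+$. By \eqref{e:profile},
\begin{equation}\label{e:lower}
\begin{split}
\Phi\ge{}&\mathcal M+(1-\theta)(\Lambda-A)+\int_S^{\Lambda-A}\Gamma(\tau)\,d\tau\\
&+\sum_ep_e(\xi_e-\Lambda+A)_+-Ce^{-A/16}-o(1).
\end{split}
\end{equation}

\subsection{The Upper Bound.} We build a competitor out of the microscopic pieces of $\mathcal Y$ itself.

\begin{lemma}\label{l:upper}
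Let $F$ be a forest with degrees at most $L^3$, with $|F\triangle T|\le n/\sqrt L$ and $p(F)\ge\theta-o(1/L)$. Let $\chi_i\in\{\pm\}$ be constant on its components. Let $\rho^\pm$ be fixed continuous probability densities of compact support, and put $\bar\rho=\frac1n\sum_i\rho^{\chi_i}$. Then
$$\inf\Phi\le\mathcal M+(1-\theta)\Lambda+\zeta-1+\frac\pi2\int\bar\rho^2+\sum_{ij\notin F}p_{ij}I(\rho^{\chi_i},\rho^{\chi_j})+o(1).$$
\end{lemma}
\begin{proof}
Cut $F$ into blocks and call the resulting forest $F'$. Then $p(F')=\theta-o(1/L)$. A \emph{piece} is a component of $\{e\in F'\cap T:\xi_e\le S\}$. In the given drawing, a piece has diameter at most $D=L^6e^{S/2}$. Keep its shape, and arrange the pieces of each block in a row starting at the origin, with gaps $D$ between them. Translate each block of color $\chi$ by $\sqrt{nL}\,U$, where the vectors $U\sim\rho^\chi$ are independent. Use $b'=b+1/L$, and write $\xi'_e$ for the new values.

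\emph{Repulsion.} Pairs within a piece have $\xi_e\le2S$ and $\xi_e'\ge\xi_e$. They contribute at most $\zeta$ to $\frac1n\sum e^{-\xi'_e}$. Other pairs within a block contribute at most $L^6/D^2=o(1)$. For $i,j$ in different blocks, the difference of the two vectors $U$ has a continuous, compactly supported density with value $\int\rho^{\chi_i}\rho^{\chi_j}$ at $0$. Blocks have diameter $n^{o(1)}$ and $|\log b'|=o(L)$. Integrating in polar coordinates gives
$$\E e^{-\xi'_{ij}}=\frac{\pi\log(nL/b')}{nL}\Big(\int\rho^{\chi_i}\rho^{\chi_j}+o(1)\Big).$$
These pairs contribute at most $\frac\pi2\int\bar\rho^2+o(1)$ on average.

\emph{Attraction.} Every pair within a block has $\xi_e'\le S+C\log L$. Pairs within a piece also have $\xi'_e\le\xi_e+e^{-\xi_e}/L$. By \eqref{e:norm} and \eqref{e:long},
$$\sum_{e\in F'\cap T}p_e\xi_e'\le\sum_{e\in F'\cap T}p_e\min(\xi_e,S)+o(1).$$
The set $F'\triangle T$ has affinity $o(1/S)$, and $\xi\ge-S-e^{-S-\xi}$. Hence $\sum_{F'}p_e\xi'_e\le\mathcal M+o(1)$. Every pair outside $F'$ satisfies $\E\xi'_{ij}\le\Lambda+I(\rho^{\chi_i},\rho^{\chi_j})+o(1)$, uniformly. Adding up bounds the average of $\Phi$ over the translations.
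\end{proof}

\subsection{Conclusion.} Take $F=T$ and $\rho^\pm=\rho_1$ in Lemma~\ref{l:upper}, and compare with \eqref{e:lower}. For $m=1$ and every fixed $A\ge0$, we obtain
\begin{equation}\label{e:master}
\begin{split}
\int_S^{\Lambda-A}\Gamma(\tau)\,d\tau+\sum_ep_e(\xi_e-\Lambda+A)_+&-\beta A+(1-\zeta)\\
&\le\min J_m+Ce^{-A/16}+o(1).
\end{split}
\end{equation}
The case $A=0$ gives
\begin{equation}\label{e:sharp}
\Gamma(L/2)\le C/L,\qquad\sum_ep_e(\xi_e-\Lambda)_+\le C.
\end{equation}

We have seen that $\theta\to1-\beta$, and Lemma~\ref{l:rough} gives the value of $\inf E$. The bound on $R$ follows from $Z=nb\le ne^S$. Part (1) is \eqref{e:long} with $\tau=S$. In part (2), pairs longer than $A_nR$ are controlled by \eqref{e:sharp}. Pairs shorter than $R/A_n$ have $\xi_e\le\Lambda-s$ for some $s\to\infty$ with $s\le L/2$. By \eqref{e:profile}, all pairs with $\xi_e\le\Lambda-s$ have affinity at most $\theta+o(1)$. Of this, the tree edges already take $\theta-o(1)$. \qed

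\section{Two Clusters: Proof of Theorem \ref{t:main}}
\S4.1 cuts the tree into blobs, and \S4.2 shows that the other edges act on the blobs as a mean field. \S4.3 splits the tree between the clusters when $\eps$ is small. \S4.4 passes to the limit.

\subsection{Blobs.} We borrow the ghost field of percolation theory \cite{aiz}. Let $\eta\to0$ with $\eta\ge1/L$. Declare each vertex a \emph{ghost} independently with probability $h=\eta^2$. Identify all ghosts, take the minimal spanning tree, and separate the ghosts again. This gives a forest $F_h\subset T$. We call its components \emph{blobs}. Each blob contains exactly one ghost, its \emph{root}.

The \emph{level} $\lambda(v)$ is the least $t$ such that $G_t$ joins $v$ to a ghost. It is also the largest length on the path from $v$ to its root. Prim's algorithm started at $v$ uses only edges of $F_h$ until it first meets a ghost, and that ghost is the root of $v$.

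\begin{lemma}\label{l:blob}
Let $v$ be a uniformly random vertex and $B$ its blob.
\begin{enumerate}
\item[(a)] The path from $v$ to the root has $O_P(1/\eta)$ edges, and $|B|\asymp_P\eta^{-3}$.
\item[(b)] The maximum of $\eta/g_e$ over this path is $O_P(1)$.
\item[(c)] The component $Q$ of the root in $G_1$ has $|Q|\asymp_P\eta^{-2}$. If $\eps=o(\eta)$, then all but $o_P(|Q|)$ of its vertices have label $\sigma_v$.
\item[(d)] If $\eta=o(\eps)$, then $\sum_{u\in B}\sigma_u=o_P(|B|)$.
\item[(e)] If $\eta=o(\eps)$ or $\eps=o(\eta)$, then for fixed $t$ and $a\in\{\pm1\}$,
$$\sum_{u\in B,\ \sigma_u=a}\big(1_{\lambda(u)\le t}-\psi_0(t)\big)=o_P(|B|).$$
\end{enumerate}
\end{lemma}

Part (a) is a form of the cubic growth found in \cite{ab,as,nt}. We give a direct proof.

\begin{proof}
We first prove everything except (b) on the Poisson weighted infinite tree \cite{steele} with origin $v$. In this tree, the lengths from each vertex to its children form a Poisson process of rate $1$. The label changes across each edge with probability $\eps$, independently of the lengths and ghosts. The forest $F_h$ is defined by Prim's algorithm as above. The tree satisfies the mass transport principle \cite{lyons}. In particular, $v$ is uniformly placed in $B$ when $B$ is finite.

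\emph{Levels.} The function $\psi(t)=\Pb(\lambda(v)\le t)$ solves $1-\psi=(1-h)e^{-t\psi}$, and $\psi\to\psi_0$ as $h\to0$. Put $D(t)=1-t(1-\psi(t))$. Differentiating gives $\psi'D=\psi(1-\psi)$. Solving for $t$ and using $-(1-\psi)\log(1-\psi)\le\psi-\psi^2/2$ gives, for $h\le1/4$,
\begin{equation}\label{e:D}
D\ge\frac\psi2+\frac{(1-\psi)h}\psi\ge\frac14\Big(\psi+\frac h\psi\Big)\ge\frac\eta2.
\end{equation}

\emph{Side trees.} Let $v=v_0,\dots,v_\Delta$ be the path to the root. Deleting its edges splits $B$ into \emph{side trees}, one at each $v_j$. For a child $u$ at length $\ell$, let $\lambda'(u)$ be its level computed within its own subtree, and call $\ell\vee\lambda'(u)$ its \emph{value}. The path always moves to the child of least value. So given the levels along the path, with $\lambda(v_j)=t$, the other children of $v_j$ form the original Poisson process restricted to values above $t$.

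Such a child belongs to the side tree exactly when $\lambda'(u)>\ell\vee t$. It then has level $\ell\vee t$, and its own children are restricted to values above $\ell\vee t$. Let $H_f(t)$ be the expected sum of $f(\lambda(u))$ over a side tree of level $t$. It follows that
$$H_f(t)=f(t)+t(1-\psi(t))H_f(t)+\int_t^\infty(1-\psi(s))H_f(s)\,ds.$$
For $f=1$, the function $1/(\psi D)$ solves this equation, so it bounds $H_1$ by induction over generations. For bounded $f$, the integral term $V(t)$ is therefore finite and vanishes at infinity. It satisfies $(\psi V)'=-f\psi'$. Thus
\begin{equation}\label{e:H}
H_f(t)=\frac1{D(t)}\Big(f(t)+\frac1{\psi(t)}\int_{(t,\infty)}f\,d\psi\Big),\qquad H_1\le\frac4{\psi^2+h}.
\end{equation}

\emph{Sizes.} Let each vertex send unit mass to every non-ghost vertex on its path to the root. Mass transport gives
$$\E\Delta=\int_{(0,\infty)}H_1\,d\psi\le\int_0^1\frac{4\,du}{u^2+h}\le\frac{2\pi}\eta.$$
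Since $H_1\le4/h$, we get $\E|B|\le C\eta^{-3}$. Likewise, the set $B_r$ of vertices of $B$ within $r$ steps of $v$ has $\E|B_r|\le4(r+1)\eta^{-2}$.

Prim's algorithm exhausts one component of $G_1$ at a time, and these components are independent critical Poisson trees. So $Q$ is such a tree conditioned to contain a ghost. A critical Poisson tree has size at least $x$ with probability $\asymp x^{-1/2}$, and height at least $x$ with probability $O(1/x)$. It therefore contains a ghost with probability at least $c\eta$. Hence $Q$ has size $O_P(\eta^{-2})$ and height $O_P(1/\eta)$, and
$$\Pb(|Q|<\delta/h)\le Ch\sqrt{\delta/h}\,/\eta=C\sqrt\delta.$$
Sending mass from each vertex to its root gives
$$\Pb\big(|B|\le\delta\eta^{-3},\ |Q|\ge\delta/h\big)\le\delta\eta^{-3}\cdot h\cdot C\sqrt{h/\delta}=C\sqrt\delta.$$
This proves (a). It also proves (c), because all of $Q$ lies within $O_P(1/\eta)$ steps of $v$.

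\emph{Averages.} Fix $t_0$ and take $f=1_{[0,t_0]}-\psi(t_0)$. Then $\E f(\lambda(v))=0$, so the integral in \eqref{e:H} has modulus at most $\psi(t)$. By \eqref{e:D}, $|H_f|\le4/\eta$. Writing $\Sigma=\sum_{u\in B}f(\lambda(u))$, we find
$$\E\big[\Sigma^2/|B|\big]=\E\big[f(\lambda(v))\,\Sigma\big]\le(\E\Delta+1)\,4/\eta\le C\eta^{-2}.$$
By (a), $\Sigma=o_P(|B|)$. If $\eps=o(\eta)$, then $v$ has the label of its root with high probability. Hence so do all but $o_P(|B|)$ vertices of $B$, and (e) follows.

If $\eta=o(\eps)$, let $\phi_u\in[-1,1]$ be any numbers determined by the lengths and ghosts. Labels $j$ steps apart have correlation $(1-2\eps)^j$, so
$$\E\Big(\frac1{|B|}\sum_{u\in B}\phi_u\sigma_u\Big)^2\le\E\frac{|B_r|}{|B|}+(1-2\eps)^r.$$
This tends to $0$ for $r=(\eps\eta)^{-1/2}$. The choice $\phi_u=1$ gives (d). The choice $\phi_u=f(\lambda(u))$, together with $\Sigma=o_P(|B|)$, gives (e).

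\emph{The finite graph.} The next vertex on the path from $u$ to its root is found by running Prim's algorithm from $u$. A run exceeds $L^4$ steps with probability at most $e^{-L^2}$. We can find $B$ with its levels by doing this for $v$, and then for all neighbors of the vertices of $B$ already found. We can also explore $Q$ directly. By the bounds above, on the infinite tree this involves at most $L^{20}$ vertices and only edges shorter than $L^2$, with high probability.

In the finite graph, all edges of $F_h$ are shorter than $L^2$ with high probability, so the same exploration applies. Each cluster has $n/2+O(n^{2/3})$ vertices. By Poisson approximation, the two labelled explorations can be coupled to agree with probability $1-O(n^{-1/4})$. This transfers (a), (c), (d) and (e). It also shows that $\Pb(\lambda(v)\le t)\to\psi_0(t)$.

\emph{Gaps.} The proof of \eqref{e:resample} applies to the graph with the ghosts identified, and the identification can only decrease $\ell_e^*$. So \eqref{e:resample} holds with $F_h$ in place of $T$. Fix $\gamma>0$. By (a), there is $\delta>0$ such that $\ell_e\le(1-\delta\eta)\ell_e^*$ along the whole path with probability at least $1-\gamma$. Lengths on the path are at most $\lambda(v)=O_P(1)$. Since $|B|=o_P(n)$, the blob avoids the $O_P(1)$ tree edges with $\ell_e^*\le1/4$ with high probability. Now (b) follows from \eqref{e:gaplow}.
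\end{proof}

\subsection{Mean Fields.} In case (1) of the theorem, choose $L^{-1/4}\ll\eta\ll\eps$. In case (2), choose $\eta=L^{-1/5}$. In both cases $\eta^4L\to\infty$ and Lemma~\ref{l:blob}(e) applies. Put $X_i=y_i/R$. We claim that
\begin{equation}\label{e:rigid}
|X_v-X_{\mathrm{root}(v)}|=o(1)\quad\text{for all but $o(n)$ vertices $v$.}
\end{equation}
Fix a large $A$. By Lemma~\ref{l:blob}, it suffices to consider those $v$ with $|B|\le A\eta^{-3}$ and with $g_e\ge\eta/A$ along their path. By \eqref{e:sharp}, at most $CAn/(\eta L)$ tree edges have both $g_e\ge\eta/A$ and $\xi_e>L/2$. Each lies in at most one blob, so they affect at most
$$\frac{CA^2n}{\eta^4L}=o(n)$$
of these vertices. For the others, the path has at most $L$ edges, each of length at most $n^{1/4}$ in the drawing. This proves \eqref{e:rigid}.

Write $\langle f\rangle_a$ for the average of $f$ over the cluster with label $a$. In case (1), Lemma~\ref{l:blob}(d) gives
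\begin{equation}\label{e:mix}
\langle f\rangle_+=\langle f\rangle_-+o(1),
\end{equation}
uniformly over functions $|f|\le1$ that are constant on blobs.

\begin{lemma}\label{l:mf}
In both cases, uniformly over complex functions $|f|,|f'|\le1$ that are constant on blobs,
$$\sum_{(i,j):\ i\ne j,\ ij\notin T}p_{ij}f_if'_j=\beta\sum_{a=\pm}\langle f\rangle_a\langle f'\rangle_a+o(1).$$
\end{lemma}
\begin{proof}
By bilinearity it suffices to treat indicators of unions of blobs. There are $o(n)$ blobs, so there are $2^{o(n)}$ such pairs $f,f'$. Condition as in $(*)$ and on the ghosts. This determines the blobs and levels. The weights outside $T$ are independent, lie in $[0,1]$, and have means
$$(1+o(1))\frac{2k\eps_{ij}}n\,e^{-M_{ij}/k}=(1+o(1))\frac{2k\eps_{ij}}n\int1_{M_{ij}\le t}\,d\nu(t).$$
By Bernstein's inequality, $\sum w_{ij}f_if'_j$ deviates from its mean by $\gamma n$ with probability at most $2e^{-c\gamma^2n}$, for $0<\gamma<1$. A union bound lets us replace the weights by their means.

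Fix $t$ and pass to a subsequence along which $\eps$ converges. If the limit is positive, $G_t$ has a component of size $(\psi_0(t)+o(1))n$ \cite{bjr}. If it is zero, each cluster contains a connected set of size $(\psi_0(t)+o(1))n/2$. Large components contain ghosts, and $\Pb(\lambda(v)\le t)\to\psi_0(t)$. So these sets coincide with $\{\lambda\le t\}$ up to $o(n)$ vertices, and components outside $\{\lambda\le t\}$ have size $o(n)$. Since $M_{ij}\le t$ means that $G_t$ connects $i$ and $j$, in either case
$$\sum_{i\ne j}\eps_{ij}\big|1_{M_{ij}\le t}-1_{\lambda(i)\le t}1_{\lambda(j)\le t}\big|=o(n^2).$$
Lemma~\ref{l:blob}(e) lets us replace each level indicator by $\psi_0(t)$, uniformly in $f,f'$. By dominated convergence in $t$, the sum in the lemma equals
$$\beta\sum_a\langle f\rangle_a\big((1-\eps)\langle f'\rangle_a+\eps\langle f'\rangle_{-a}\big)+o(1).$$
Now use \eqref{e:mix} in case (1), and $\eps\to0$ in case (2).
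\end{proof}

Let $\varphi$ be an even continuous function on $\R^2$ that is constant outside a compact set. It is a uniform limit of Fourier transforms of finite signed measures. Apply Lemma~\ref{l:mf} to $f_v=\exp(\mathrm i\omega\cdot X_{\mathrm{root}(v)})$ and $f'=\bar f$, integrate over $\omega$, and use \eqref{e:rigid}. This gives
\begin{equation}\label{e:mf}
\sum_{ij\notin T}p_{ij}\varphi(X_i-X_j)=\frac\beta2\sum_a\iint\varphi(x-y)\,d\mu_a(x)\,d\mu_a(y)+o(1).
\end{equation}

\subsection{Splitting the Tree.}
\begin{lemma}\label{l:split}
If $\eps L^{1/4}\to0$, then there are $F$ and $\chi$ as in Lemma~\ref{l:upper} with $\chi_i=\sigma_i$ for all but $o(n)$ vertices.
\end{lemma}
\begin{proof}
Use a new set of ghosts, with $\max(\eps,1/L)\ll\eta\ll L^{-1/4}$, and choose $M$ with $\sqrt L\ll M\ll\eta^{-2}$. A \emph{core} is a component of $G_1$ that contains a ghost and has at least $M$ vertices. There are $n_0\le n/M$ cores. Color each by its majority label.

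Contract all cores to one vertex, take the minimal spanning tree, and add the edges of $T$ inside the cores. The result $F_0$ is $T$ with $n_0-1$ edges removed, all longer than $1$. Each component of $F_0$ contains one core, and we give it the color of that core. A vertex $v$ thus receives the color of the first core met by Prim's algorithm from $v$. By Lemma~\ref{l:blob}(c), with high probability this core is $Q$ and its color is $\sigma_v$.

Condition on $G_1$, the labels and the ghosts. Two cores of the same color are joined by at least $M^2/4$ pairs with equal labels. The shortest edges between such cores are therefore independent, and each has length $1$ plus an exponential variable of rate at least $M^2/(4n)$. The minimal spanning tree of a complete graph with independent standard exponential lengths has bounded expected length \cite{frieze}. Hence the cores of each color can be joined by a tree, using at least $n_0-2$ edges in all, whose lengths exceed $1$ by $O_P(n/M^2)$ in total.

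Add these edges to $F_0$, omitting those longer than $L^2$, whose total weight is $o(1)$. The resulting forest $F$ lies in $T\cup G_{L^2}$ and has $|F\triangle T|\le2n/M$. Moreover,
$$w(T)-w(F)\le(n_0-1)e^{-1/k}-(n_0-2)e^{-1/k}+O_P(n/M^2)=o_P(n/L).\qedhere$$
\end{proof}

In case (2), apply Lemma~\ref{l:upper} to this forest, with $\rho^\pm$ two translates of $\rho_2$ with disjoint supports. Pairs with different labels have affinity $o(1)$. By Cauchy--Schwarz, so do pairs that meet one of the $o(n)$ miscolored vertices. The last two terms in Lemma~\ref{l:upper} therefore add up to $J_2(\rho_2)+o(1)$. So \emph{in case (2), inequality \eqref{e:master} holds with $m=2$.}

\subsection{Conclusion.} Let $m=1$ in case (1) and $m=2$ in case (2). Every subsequence has a further subsequence along which the estimates above hold almost surely, so we may argue deterministically.

Apply \eqref{e:mf} to truncations of $\log_+|x|^2$ and use \eqref{e:sharp}. For every $r>1$, this gives
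$$\limsup_{n\to\infty}\,(\mu_a\otimes\mu_a)\{|x-y|>r\}\le C/\log r.$$
So some ball of radius $r$ has $\mu_a$-mass at least $1-C/\log r-o(1)$. Any two balls of mass above $1/2$ intersect. Hence there are centers $c_a$ such that the translates of $\mu_a$ by $-c_a$ are tight. Along a subsequence they converge to probability measures $\rho^a$, and $c_--c_+$ converges to some $c\in\R^2\cup\{\infty\}$. In case (1), \eqref{e:rigid} and \eqref{e:mix} let us take $c_+=c_-$, and they give $\rho^+=\rho^-$.

For the attraction, apply \eqref{e:mf} to truncations of $(\log|x|^2+A)_+$. This yields
$$\liminf\sum_ep_e(\xi_e-\Lambda+A)_+-\beta A\ge\frac\beta2\sum_a\iint\max(\log|x-y|^2,-A)\,d\rho^a\,d\rho^a.$$
For the repulsion, take $u=v/(nL)$ in \eqref{e:rep}, with $v>0$ fixed. Writing $\mu=(\mu_++\mu_-)/2$, we get
$$1-\zeta\ge\frac v2\iint e^{-v|x-y|^2}\,d\mu(x)\,d\mu(y)-o(1).$$
Let $n\to\infty$ and then $v\to\infty$. By Plancherel's theorem, $\rho^\pm$ have densities in $L^2$, and
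$$\liminf(1-\zeta)\ge\frac\pi8\sum_a\int(\rho^a)^2+\frac\pi4\int\rho^+(x)\rho^-(x-c)\,dx.$$
The last integral is read as $0$ if $c=\infty$. Insert both bounds in \eqref{e:master}. The case $A=0$ shows that $\rho^\pm$ have finite logarithmic moments. Letting $A\to\infty$ gives
$$\frac{J_2(\rho^+)+J_2(\rho^-)}2+\frac\pi4\int\rho^+(x)\rho^-(x-c)\,dx\le\min J_m.$$

In case (1), the left side equals $J_1(\rho^+)$. So $\rho^+=\rho^-$ is a translate of $\rho_1$. In case (2), both $\rho^\pm$ must be translates of $\rho_2$, and the overlap integral must vanish. Since $\rho_2$ is positive inside its disk, the two centers are at least $2r_2$ apart. This holds for every subsequential limit, which proves the theorem. \qed

\section{Fixed Perplexity: Proof of Theorem \ref{t:data}}
Put $w_{ij}=(p_{j|i}+p_{i|j})/2$, so that $W=n/2$. \S5.1 checks the hypotheses of Lemma~\ref{l:rough}, \S5.2 finds the local limit, and \S5.3 repeats the blob argument with a fixed ghost density.

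\subsection{Small Sets.} Choose $\tau$ so that the cap $\{u:\langle u,u_1\rangle\ge\tau\}$ has measure $L^2/n$. Then $\tau\sim\sqrt{2L/d}$. Let $G$ be the graph of pairs with $\langle u_i,u_j\rangle\ge\tau$. With high probability its degrees are at most $2L^2$, and each vertex has at least $K$ neighbors with its own label. So $G$ contains all pairs of positive weight.

We work on the likely event that $|\langle u_i,u_j\rangle|\le C\sqrt{L/d}=o(1)$ for all $i\ne j$. The intersection of the caps around $j\le3$ such points lies in a cap of height $(\sqrt j-o(1))\tau$ around their normalized sum. It therefore has measure at most $n^{-j+o(1)}$. Consider a graph with $m$ edges whose vertices can be ordered so that each has at most three earlier neighbors. Exposing the points in this order shows that it appears in $G$, on our event, with probability at most $n^{-(1-o(1))m}$.

Fix $\gamma\in(0,1/2)$. A minimal graph with $v$ vertices and at least $(1+\gamma)v$ edges has exactly $m=\lceil(1+\gamma)v\rceil$ edges. All its subgraphs have average degree below $4$, so it has an ordering as above. The expected number of such subgraphs with $v\le n^{1-\gamma}$ is at most
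$$\sum_v\binom nv\binom{\binom v2}{m}n^{-(1-o(1))m}\le\sum_{v\ge1}n^{-(\gamma^2-o(1))v}\to0.$$
Likewise, $G$ has at most $n^{o(1)}$ cycles of length at most $1/\gamma$.

Now take a partition into cells of size at most $n^{1-\gamma}$. A component of the inner edges of $G$ with $v$ vertices has $\cyc\le\gamma v+1$, and at most $\gamma n+n^{o(1)}$ components contain a cycle. Hence $\exc\le3\gamma n$. Since $\gamma$ is arbitrary, Lemma~\ref{l:rough} holds with $\Omega=o(L)$, and
\begin{equation}\label{e:soft}
\Gamma(cL/2)=o(1).
\end{equation}

\subsection{The Local Limit.} Let $\tau_1\sim\sqrt{2L/d}$ be the height of the cap of measure $1/n$, and define
$$\ell_{ij}=\frac1{2(1-\eps)}\exp\Big(d\tau_1\big(\tfrac12|x_i-x_j|^2-1+\tau_1\big)\Big).$$
The density of $\langle u_i,u_j\rangle$ is proportional to $(1-t^2)^{(d-3)/2}$. It follows that $n\,\Pb(\langle u_i,u_j\rangle\ge\tau_1-y/(d\tau_1))\to e^y$ for fixed $y$. By the choice of $\alpha$, we get $n\,\Pb(\ell_{ij}\le t\mid\sigma)\to2\eps_{ij}t$.

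Explore the graph $\{\ell_e\le t\}$ from a typical vertex. Undiscovered points are uniform outside the caps already examined. Distinct caps overlap in measure $o(1/n)$, and short cycles are rare. So the local limit is the labelled infinite tree of \S4.1, truncated at $t$. The number of nearest-neighbor edges longer than $t$, divided by $n$, vanishes as $n\to\infty$ and then $t\to\infty$. Hence the weighted nearest-neighbor graph converges locally as well.

In the limit, $p_{j|i}\propto\ell_{ij}^{-\gamma_i}$ on the $K$ shortest edges at $i$, where $\gamma_i>0$ is fixed by the perplexity. The weights are independent of the labels, which proves the first claim of the theorem. All degrees are finite and at least $K$, so all components of the limit are infinite.

The positive weights in the limit are almost surely distinct. To see this, take two edges and condition on the neighbor lists of their endpoints. The vector $p_{\cdot|i}$ depends only on the ratios of the lengths in the list of $i$. Order the endpoints by distance from the origin. Each list then shares at most one edge with the earlier ones, so these ratios have a joint density. The vectors $p_{\cdot|i}$ therefore have a joint density on a product of entropy level sets. These are strictly convex analytic hypersurfaces of the simplex, of dimension $K-2\ge1$, and they meet hyperplanes in null sets. The difference of the two weights is a nonconstant affine function of one of the vectors, so it is almost surely nonzero.

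\subsection{Conclusion.} Add ghosts with a fixed density $h$ and form blobs as in \S4.1, now using the spanning forest of maximal weight. In the limit, Prim's algorithm meets a ghost almost surely. By mass transport, the blob $B$ of the origin is finite and $\Pb(|B|\le x)\le hx$. Balls of radius $r$ in the nearest-neighbor graph are finite and do not depend on $h$. As in the proof of Lemma~\ref{l:blob}(d),
\begin{equation}\label{e:neutral}
\E\Big(\frac1{|B|}\sum_{u\in B}\sigma_u\Big)^2\le\E\frac{|B_r|}{|B|}+(1-2\eps)^r,
\end{equation}
which tends to $0$ if first $h\to0$ and then $r\to\infty$.

The edge $e$ from a vertex of $B$ towards the root is the heaviest edge leaving the set of its descendants in $B$, the vertex itself included. Since weights are distinct, it is heaviest by a positive margin. The blob and these margins are determined by a finite neighborhood, so their law is the limit of the corresponding law in the finite graph. There $e\in T$, and $g_e$ is at least the margin. Indeed, a pair that can replace $e$ is lightest on the cycle it closes in $T$, and this cycle leaves the set of descendants by a second edge.

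For fixed $h$, the size of a typical blob and the reciprocals of its gaps are thus $O_P(1)$. By \eqref{e:soft}, all but $o(n)$ vertices lie in blobs whose edges all have $\xi_e\le cL/2$. A typical blob therefore has diameter $O_P(n^{c/4})$ in the drawing, and $b\le n^{c/2}$.

If $n^{1+c}$ pairs satisfy $|y_i-y_j|\le r$, then \eqref{e:norm} gives $b+br^2\ge n^c$, so $r\sqrt b\ge n^{c/2}/2$. Since $y_i/r=z_i/(r\sqrt b)$, the function $f(y_i/r)$ varies by $o(1)$ on a typical blob. Uniformly in $f$ and $r$,
$$\Big|\frac1n\sum_i\sigma_if(y_i/r)\Big|\le\frac1n\sum_{\text{blobs }B}\Big|\sum_{u\in B}\sigma_u\Big|+o_P(1).$$
Let $n\to\infty$ and then $h\to0$, and use \eqref{e:neutral}. \qed

\end{document}
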